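# Graphical Model Selection for Time Series with Fewer Samples than the Correlation Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of samples needed to learn the conditional independence graph of a stationary Gaussian time series grows with the correlation width $q$, when the sampling instants may be chosen. Equispaced sampling needs at least of order $q$ samples, and no sampling pattern allows the spectral density to be estimated from $o(q)$ samples. The graph can nevertheless be recovered from $o(q)$ samples. If any two non-adjacent nodes can be separated by $s$ of the $p$ nodes, an explicit pattern of $O(q^{1-1/(4s+4)}\log p)$ instants suffices, and no fixed pattern achieves a smaller exponent once weak edges are allowed. For maximum degree $d$ and spectral condition number below $3$, the exact exponent is $1-1/(4d)$. With no sparsity assumption and minimum edge strength $\rho$, the exponent is $1-\Theta(1/\log(1/\rho))$, even for adaptive sampling.

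## I. Introduction

Graphical model selection (GMS) for a stationary process asks for its conditional independence graph (CIG) [1]. In applications such as gene expression analysis, each sample is expensive, but the experimenter decides when to take it. We ask how many samples are then needed.

Jung, Hannak and Görtz [2] proposed a graphical LASSO for time series whose sufficient sample size grows with the square of the correlation width $q$. The same scaling arises for neighborhood regression [3]. The necessary condition in [4] does not involve $q$ at all, a discrepancy pointed out in [3]. These works, like later ones [5]–[8], use consecutive samples. Any such method needs $\Omega(q)$ samples (Section II).

We show that the optimal dependence on $q$ is sublinear, with an exponent determined by the connectivity of the graph. For separators of size $s$, the minimax sample size over fixed sampling patterns is
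$$q^{\,1-\frac1{4s+4}}$$
up to logarithmic factors. Marginal independence thus costs $q^{3/4}$, conditioning on one series costs $q^{7/8}$, and conditioning on two costs $q^{11/12}$. Theorem IV.3 gives the full statement. At these sample sizes the spectral density cannot be estimated, so the guarantees of [2], [3], which rest on an accurate spectral estimate, cannot be carried over.

Our pattern is a redundant nested sparse ruler [9]. Such rulers are known from covariance estimation [10], [11]. Estimating polynomials without bias, and proving optimality by moment matching, are established ideas [12], [13]. Related polynomial statistics appear for i.i.d. data in [14] and, for discrete conditional independence, in [15]. The separation test follows Soh and Tatikonda [16].

The main technical contribution is the lower bound. Subsampling mixes all frequencies, so the usual argument that adds up information over independent coordinates is unavailable. We replace it with an interpolation bound. We also adapt the hard processes to the pattern, by cancelling one cross-correlation at the lags that the pattern measures well.

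*Notation.* We write $[F]:=\{1,\dots,F\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{\rm F}$ the Frobenius norm of a matrix or tensor. The density of $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ is $\mathsf p_{\boldsymbol\Sigma}$, and $\|\cdot\|_1$ is the $L^1$ norm. Integrals over $\theta$ extend over $[-1/2,1/2]$. Constants $c,C>0$ may change from line to line and never depend on $p$, $q$ or the sampling pattern.

## II. Problem Formulation

Let $\mathbf x[t]\in\mathbb R^p$, $t\in\mathbb Z$, be a zero-mean stationary Gaussian process. Its autocorrelation function (ACF) is $\mathbf R[m]=\mathrm E\{\mathbf x[m]\mathbf x^T[0]\}$, and its spectral density matrix (SDM) is $\mathbf S(\theta)=\sum_m\mathbf R[m]e^{-2\pi\mathrm im\theta}$. As in [2], we fix $U>1$ and assume
$$\mathbf I\preceq\mathbf S(\theta)\preceq U\mathbf I.\tag{1}$$
Put $\mathbf K:=\mathbf S^{-1}$. Distinct nodes $i,j$ are adjacent in the CIG exactly when $K_{ij}\not\equiv0$ [1]. We denote the edge set by $\mathcal E$ and the neighborhood of $i$ by $\mathcal N_i$.

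**Assumption II.1.** Every $(i,j)\in\mathcal E$ satisfies $\int|K_{ij}|^2d\theta\ge\rho^2$.

Rows of $\mathbf K$ have norm at most one, so this implies $|\mathcal N_i|\le\rho^{-2}$.

**Assumption II.2.** For some $q\ge1$ and all $i,j$, we have $\sum_m m^2R_{ij}[m]^2\le q^2$.

We call $q$ the correlation width. If the ACF vanishes beyond lag $q'$, the assumption holds with $q=Uq'$. It also holds whenever $q$ bounds the ACF moment $\sum_m|m|\max_{i,j}|R_{ij}[m]|$ of [2].

Let $\mathcal M$ be the class of processes satisfying (1) and both assumptions. We consider two subclasses:

- $\mathcal M^{\rm sep}_s$: any two non-adjacent nodes can be disconnected by deleting at most $s$ other nodes.
- $\mathcal M^{\rm deg}_d$: the maximum degree is at most $d$.

Clearly $\mathcal M^{\rm deg}_d\subseteq\mathcal M^{\rm sep}_d$. Faithfulness is not assumed.

A *pattern* is a set $\mathcal T\subset\mathbb Z$ of $N$ instants, at which we observe $\mathbf x[t]$. Let $N^*(\cdot)$ be the least $N$ for which some fixed pattern and some selection rule return $\mathcal E$ with probability at least $2/3$, for every process in the given class.

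Throughout, set
$$u:=(U+1)/2,\qquad \varepsilon:=(U-1)/8 .$$

To see the limits of equispaced sampling, let $\mathbf R[0]=u\mathbf I$ and $R_{12}[m]=R_{21}[-m]=\varepsilon$ for a single lag $1\le m\le q/\varepsilon$, with all other entries zero. This process has one edge and belongs to $\mathcal M$ if $\rho\le\varepsilon/u^2$. Unless $m\in\mathcal T-\mathcal T$, its samples have the same law as those of an edgeless process. Hence consecutive sampling needs $N>q/\varepsilon$, and equispaced sampling with a larger step fails for every $N$.

Both our upper and lower bounds use the following lemma.

**Lemma II.3.** *Let $\boldsymbol\Sigma\succeq\mathbf I$, and let $\mu$ be a finitely supported signed measure on symmetric matrices $\mathbf D$ with $\|\mathbf D\|_{\rm F}\le1/2$. Then*
$$\Big\|\int\mathsf p_{\boldsymbol\Sigma+\mathbf D}\,d\mu\Big\|_1^2\le\sum_{k\ge0}\Big\|\int\mathbf D^{\otimes k}d\mu\Big\|_{\rm F}^2 .$$
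*In particular, $\|\mathsf p_{\boldsymbol\Sigma+\mathbf D}-\mathsf p_{\boldsymbol\Sigma}\|_1\le2\|\mathbf D\|_{\rm F}$.*

*Proof.* The map $\mathbf D\mapsto\boldsymbol\Sigma^{-1/2}\mathbf D\boldsymbol\Sigma^{-1/2}$ and its tensor powers are contractions, so we may take $\boldsymbol\Sigma=\mathbf I$. The ratio $\Lambda_{\mathbf D}=\mathsf p_{\mathbf I+\mathbf D}/\mathsf p_{\mathbf I}$ is square integrable under $\mathsf p_{\mathbf I}$, and
$$\mathrm E\{\Lambda_{\mathbf D}(\mathbf x)e^{\mathbf v^T\mathbf x-\|\mathbf v\|^2/2}\}=e^{\mathbf v^T\mathbf D\mathbf v/2}.$$
Its Hermite expansion therefore has only even orders. The coefficient of order $2k$ is the symmetrization of $\mathbf D^{\otimes k}/(2^kk!)$. Symmetrization does not increase the norm, so orthogonality gives
$$\mathrm E\Big(\int\Lambda_{\mathbf D}\,d\mu\Big)^2\le\sum_k\frac{(2k)!}{4^k(k!)^2}\Big\|\int\mathbf D^{\otimes k}d\mu\Big\|_{\rm F}^2 .$$
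The prefactors are at most one. Cauchy–Schwarz completes the proof. ∎

## III. Model Selection from Sparse Samples

### A. Estimating polynomial functionals of the SDM

Consider functionals
$$\Phi=\int P\big(\mathbf S_{\mathcal W\mathcal W}(\theta)\big)\,d\theta,\tag{2}$$
where $|\mathcal W|\le w$ and $P$ is a polynomial of degree at most $J$ in the matrix entries. Its coefficients are real, with absolute values summing to at most $B$. Conjugated entries are covered because $\bar S_{ab}=S_{ba}$.

*The pattern.* Let $Q=\lceil C_1q\rceil$, $r=\lceil C_2q^{1-1/J}\rceil$ and $\ell=\lceil\sqrt{Q/r}\,\rceil$. Define the ruler
$$\mathcal R=\{0,\dots,\ell r-1\}\cup\{\ell k:0\le k\le Q/\ell+r\}.$$
Its size satisfies
$$|\mathcal R|\le2\sqrt{Qr}+2r+1\le Cq^{1-1/(2J)}.$$
For $0\le m\le Q$, the interval $[m,m+\ell r)$ contains $r$ multiples of $\ell$. Hence the number $n_m$ of pairs in $\mathcal R$ with difference $m$ is at least $r$ whenever $|m|\le Q$.

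The pattern consists of $MJ$ translates of $\mathcal R$, with $M$ odd, separated by gaps of at least $C_3q\sqrt{|\mathcal R|}$. We divide them into $M$ groups of $J$ translates.

*The estimator.* From each translate, form the Blackman–Tukey type estimate
$$\widehat{\mathbf S}(\theta)=\sum_{|m|<Q}\Big(1-\frac{|m|}Q\Big)\frac{e^{-2\pi\mathrm im\theta}}{n_m}\sum_{t-t'=m}\mathbf x[t]\mathbf x^T[t'].\tag{3}$$
Within a group, evaluate each monomial of $P$ using a different translate for each factor. Sum the monomials and integrate over $\theta$. Let $\widehat\Phi$ be the median of the $M$ resulting real numbers.

The mean squared error of (3) can grow like $q^{1/J}$. Integration over $\theta$ reduces the variance by a factor of order $q$, which is just enough for $J$ factors.

**Proposition III.1.** *For any $J,w,B$ and $\eta>0$, the constants $C_1,C_2,C_3$ can be chosen so that the pattern has $N\le CMq^{1-1/(2J)}$ instants and*
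$$\mathrm P\{|\widehat\Phi-\Phi|>\eta\}\le2^{-M}$$
*for every functional (2) and every process satisfying (1) and Assumption II.2.*

*Proof.* Suppose first that the translates in a group are independent. Consider a monomial with $k\le J$ factors.

The mean $\mathbf S^Q$ of (3) is a Fejér mean of $\mathbf S$. Thus $|S^Q_{ab}|\le U$, and Assumption II.2 gives $\int|S^Q_{ab}-S_{ab}|^2\le q^2/Q^2$. The bias of the integrated monomial is therefore at most $JU^{J-1}/C_1$.

Write the centered $l$-th factor as $\sum_{|m|<Q}\xi_l[m]e^{-2\pi\mathrm im\theta}$. For real $\boldsymbol\alpha$, the sum $\sum_m\alpha_m\xi_l[m]$ is a centered Gaussian quadratic form. Its matrix has squared Frobenius norm at most $\sum_m\alpha_m^2/n_m\le\|\boldsymbol\alpha\|^2/r$. By (1), the samples have covariance between $\mathbf I$ and $U\mathbf I$. Hence
$$\operatorname{Cov}(\boldsymbol\xi_l)\preceq(2U^2/r)\,\mathbf I .$$

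After expanding the product, the centered estimate is a sum of fewer than $2^J$ terms of the form
$$\sum_{m_1,\dots,m_a}\hat g[m_1+\dots+m_a]\,\xi_{l_1}[m_1]\cdots\xi_{l_a}[m_a],\qquad 1\le a\le k.$$
Here $\hat g$ is the sequence of Fourier coefficients of the product of the remaining means. By independence and Parseval's identity, such a term has variance at most
$$(2U^2/r)^a(2Q)^{a-1}U^{2J}\le C'q^{a/J-1}/C_2\le C'/C_2 ,$$
where $C'$ depends on $C_1,U,J$ and we take $C_2\ge1$. Choose $C_1$ and then $C_2$ large. By Chebyshev's inequality, a group errs by more than $\eta$ with probability at most $16^{-U}/2$.

Now drop the independence assumption. On the components in $\mathcal W$, the covariance of a group differs from its block-diagonal part by a matrix of squared Frobenius norm at most
$$w^2J|\mathcal R|\cdot\frac{q^2}{C_3^2q^2|\mathcal R|}=\frac{w^2J}{C_3^2}.$$
By Lemma II.3, for large $C_3$ each group errs with probability at most $16^{-U}$.

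To combine the groups we use [17, Thm. 1]. It states that if the joint covariance of centered Gaussian vectors $\mathbf y_1,\dots,\mathbf y_n$ is at most $U$ times its block-diagonal part, then
$$\mathrm E\prod_lh_l(\mathbf y_l)\le\prod_l\big(\mathrm E\,h_l(\mathbf y_l)^U\big)^{1/U}\quad\text{for all }h_l\ge0 .$$
The hypothesis holds by (1). Thus any specified $\lceil M/2\rceil$ groups all err with probability at most $4^{-M}$. There are at most $2^M$ such choices. ∎

### B. The selection scheme

For $\mathcal C\subset[p]$, let $\mathbf S^{\mathcal C}:=(\mathbf K_{\mathcal C^c\mathcal C^c})^{-1}$ be the SDM conditional on the series in $\mathcal C$. Its eigenvalues lie in $[1,U]$. For distinct $a,b\notin\mathcal C$, define
$$\Phi(a,b|\mathcal C):=\int\big|\det\mathbf S_{(a,\mathcal C),(b,\mathcal C)}\big|^2d\theta=\int(\det\mathbf S_{\mathcal C\mathcal C})^2\,|S^{\mathcal C}_{ab}|^2d\theta .\tag{4}$$
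This is a functional (2) of degree $2|\mathcal C|+2$. Note that $\det\mathbf S_{\mathcal C\mathcal C}\ge1$.

**Algorithm 1.**

**Step 1:** Sample on the pattern of Proposition III.1 with $J=2s+2$ and $\eta=\rho^4/4$. Estimate (4) for all $a,b$ and all $|\mathcal C|\le s$.

**Step 2:** For each $\mathcal C$, form the graph $\mathcal H_{\mathcal C}$ on $\mathcal C^c$ that joins $a$ and $b$ when $\widehat\Phi(a,b|\mathcal C)>\rho^4/2$.

**Step 3:** Declare $i,j$ non-adjacent if they lie in different components of some $\mathcal H_{\mathcal C}$. Declare them adjacent otherwise.

### C. Performance analysis

Each rule below uses at most $p^C$ functionals. With $M=O(\log(p/\delta))$, all their estimates are $\eta$-accurate with probability at least $1-\delta$. We work on this event.

*Separators of size $s$.* Suppose $\mathcal C$ disconnects $i$ from $j$. Then $\mathbf S^{\mathcal C}$ is block diagonal over the components of the CIG with $\mathcal C$ removed. Hence $\mathcal H_{\mathcal C}$ also disconnects $i$ from $j$.

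Conversely, let $(i,j)\in\mathcal E$, and take any partition $\mathcal C^c=\mathcal I\cup\mathcal I'$ with $i\in\mathcal I$ and $j\in\mathcal I'$. Put $\mathcal A=(\mathcal N_i\cup\{i\})\cap\mathcal I$ and $\mathcal B=\mathcal N_i\cap\mathcal I'$. Row $i$ of the identity $\mathbf K_{\mathcal C^c\mathcal C^c}\mathbf S^{\mathcal C}=\mathbf I$ gives
$$\mathbf K_{i\mathcal B}\mathbf S^{\mathcal C}_{\mathcal B\mathcal B}=-\mathbf K_{i\mathcal A}\mathbf S^{\mathcal C}_{\mathcal A\mathcal B},$$
so that $\|\mathbf K_{i\mathcal B}\|\le\|\mathbf S^{\mathcal C}_{\mathcal A\mathcal B}\|_{\rm F}$. Squaring and integrating,
$$|\mathcal B|\rho^2\le|\mathcal A||\mathcal B|\max_{a\in\mathcal A,\,b\in\mathcal B}\Phi(a,b|\mathcal C).$$
Since $\mathcal B\neq\emptyset$, we have $|\mathcal A|\le|\mathcal N_i|\le\rho^{-2}$, and the maximum is at least $\rho^4$. An edge of $\mathcal H_{\mathcal C}$ thus crosses every such partition. Algorithm 1 therefore returns $\mathcal E$ on $\mathcal M^{\rm sep}_s$.

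*Degree $d$ and $U<3$.* Here conditioning on $d-1$ series suffices. Fix $i$. For distinct sets $\mathcal A,\mathcal B\subseteq[p]\setminus\{i\}$ of size at most $d$, let $\mathcal C=\mathcal A\cap\mathcal B$ and
$$Y(\mathcal A,\mathcal B)=\sum_{a\in\mathcal A\setminus\mathcal C}\Phi(i,a|\mathcal C)-\sum_{b\in\mathcal B\setminus\mathcal C}\Phi(i,b|\mathcal C).$$
This functional is antisymmetric. Its degree is at most $2d$, because $|\mathcal C|\le d-1$.

Let $\mathcal A=\mathcal N_i$ and $\boldsymbol\beta=-\mathbf K_{i,\mathcal A\setminus\mathcal C}/K_{ii}$. Then $S^{\mathcal C}_{ib}=\boldsymbol\beta\,\mathbf S^{\mathcal C}_{\mathcal A\setminus\mathcal C,b}$ for $b\ne i$. Diagonal blocks of $\mathbf S^{\mathcal C}$ dominate $\mathbf I$, while off-diagonal blocks have norm at most $(U-1)/2$. Consequently,
$$Y(\mathcal N_i,\mathcal B)\ge y_*\,|\mathcal N_i\setminus\mathcal B|,\qquad y_*:=\big(1-(U-1)^2/4\big)\rho^2>0 .$$
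Estimate $Y$ to accuracy $y_*/4$, and accept $\mathcal A$ if $\widehat Y(\mathcal A,\mathcal B)\ge-y_*/2$ for all $\mathcal B$. Then $\mathcal N_i$ is accepted. Every set not containing $\mathcal N_i$ is rejected by $\mathcal B=\mathcal N_i$. The smallest accepted set is thus $\mathcal N_i$.

*Arbitrary graphs.* Let $n=\lceil U\log(8/\rho)\rceil$. The matrix polynomial
$$\mathbf P_{\mathcal W}=U^{-1}\sum_{k=0}^n(\mathbf I-\mathbf S_{\mathcal W\mathcal W}/U)^k$$
is within $\rho/8$ of $\mathbf S_{\mathcal W\mathcal W}^{-1}$ in operator norm. If $\mathcal W\supseteq\mathcal N_i\cup\{i,j\}$, then $(\mathbf S_{\mathcal W\mathcal W}^{-1})_{ij}=K_{ij}$. For such $\mathcal W$, the degree-$2n$ functional $\int|(\mathbf P_{\mathcal W})_{ij}|^2$ is at least $49\rho^2/64$ on edges and at most $\rho^2/64$ on non-edges.

Estimate these functionals to accuracy $\rho^2/8$ for all $\mathcal W=\{i,j\}\cup\mathcal A\cup\mathcal B$ with $|\mathcal A|,|\mathcal B|\le\rho^{-2}$. Similarly to [18], declare an edge if, for some $\mathcal A$, the estimate exceeds $\rho^2/4$ for every $\mathcal B$. Taking $\mathcal A=\mathcal N_i$ shows that every edge is found. Taking $\mathcal B=\mathcal N_i$ shows that no other pair is declared.

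We have proved the following.

**Proposition III.2.** *A fixed pattern of $N\le Cq^{1-\gamma}\log(p/\delta)$ instants allows recovery of $\mathcal E$ with probability at least $1-\delta$, where*

- *$\gamma=1/(4s+4)$ on $\mathcal M^{\rm sep}_s$;*
- *$\gamma=1/(4d)$ on $\mathcal M^{\rm deg}_d$, if $U<3$;*
- *$\gamma=1/(4\lceil U\log(8/\rho)\rceil)$ on $\mathcal M$.*

*The constant $C$ depends only on $U$, $\rho$ and, where present, $s$ or $d$.*

## IV. Necessary Sample Size

We use $s+2$ nodes, labelled $0,\dots,s+1$, and make it hard to decide whether $(0,s+1)$ is an edge. All further components are independent white noise of variance $u$, and we ignore them.

### A. Priors with matching moments

For $s\ge1$, let $\boldsymbol\omega=(y_0,\dots,y_s,z)\in\Omega:=[-\varepsilon,\varepsilon]^{s+2}$. Consider the real symmetric matrix with diagonal $u$, entry $y_l$ at position $(l,l+1)$, entry $z$ at $(0,s+1)$, and zeros elsewhere. Up to sign, its $(0,s+1)$ cofactor is
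$$G(\boldsymbol\omega)=z\,\Delta(y_1,\dots,y_{s-1})+(-1)^sy_0y_1\cdots y_s,$$
where $\Delta$ is the determinant of the block on nodes $1,\dots,s$. The polynomial $G$ has degree $s+1$. For $s=0$ there is no $z$, and we put $\boldsymbol\omega=y_0$ and $G=y_0$.

Finitely supported laws $\pi_0,\pi_1$ on $\Omega$ form a *pair of order $J$* if:

1. $G=0$ almost surely under $\pi_0$, and $\mathrm E_{\pi_1}G^2>0$;
2. $y_0$ has mean zero under both laws;
3. the two laws agree on all monomials of degree less than $J$, and on those of degree $J$ that do not contain $y_0$.

**Lemma IV.1.** *For every $s\ge0$ there is a pair of order $2s+2$. For $s\ge1$ there is also a pair of order $s+2$ with $\mathrm E_{\pi_1}G^2=4\varepsilon^{2s+2}$.*

*Proof.* For $s=0$, take $\pi_0=\delta_0$ and let $\pi_1$ be uniform on $\pm\varepsilon$.

Let $s\ge1$ and $J=2s+2$. Let $\mathcal P$ be the span of the monomials in condition 3, and let $\mathcal Z=\Omega\cap\{G=0\}$. We claim that any $P\in\mathcal P$ that is nonnegative on $\Omega$ and vanishes on $\mathcal Z$ is zero.

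For $\mathbf y$ near $\mathbf 0$, the root $z(\mathbf y)$ of $G$ is an interior minimum of $P(\mathbf y,\cdot)$. Hence both $P$ and $\partial_zP$ vanish there, and $G^2$ divides $P$ in $\mathbb R(\mathbf y)[z]$. Since $\Delta(\mathbf 0)\ne0$, the two coefficients of $G$ are coprime. By Gauss's lemma, $G^2$ divides $P$ in $\mathbb R[\mathbf y,z]$. Comparing degrees, $P$ is a constant multiple of $G^2$. But $G^2$ contains the monomial $(y_0\cdots y_s)^2$, which is excluded from $\mathcal P$. This proves the claim.

Now consider the convex cone in $\mathcal P^*$ generated by evaluations at points of $\Omega$ and by negated evaluations at points of $\mathcal Z$. By the claim, it lies in no closed half-space, so it equals $\mathcal P^*$. In particular it contains minus the evaluation at some $\boldsymbol\omega^*\in\Omega\setminus\mathcal Z$. This yields a finitely supported signed measure that annihilates $\mathcal P$, is nonnegative off $\mathcal Z$, and is positive at $\boldsymbol\omega^*$.

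Symmetrize this measure under $(y_0,z)\mapsto(-y_0,-z)$, which preserves $\mathcal P$ and $\mathcal Z$. Its total mass is zero because $1\in\mathcal P$. Its normalized negative and positive parts are the required $\pi_0$ and $\pi_1$.

For the second pair, let the $y_l$ be independent and uniform on $\pm\varepsilon$. The tridiagonal determinant $\Delta$ depends only on the $y_l^2$, so it is constant. Moreover $\Delta\ge(u-2\varepsilon)^s\ge\varepsilon^s$, so $|z(\mathbf y)|\le\varepsilon$. Set $z=z(\mathbf y)$ under $\pi_0$ and $z=-z(\mathbf y)$ under $\pi_1$. A monomial has different expectations only if all its $s+2$ exponents are odd. Under $\pi_1$ we have $|G|=2\varepsilon^{s+1}$. ∎

### B. Processes adapted to the pattern

Fix a pair of order $J$ and a pattern $\mathcal T$. Let $F=\lfloor c_0q\rfloor$, where $c_0$ is a small constant and $q$ is large. Put
$$\kappa=N/F,\qquad L=64\log(400F^2).$$

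*Frequency bins.* Choose smooth, even, nonzero functions $0\le\psi\le\Psi\le1$ supported in $(-1/2,1/2)$, with $\Psi=1$ on the support of $\psi$. For $\varphi\in\{\psi,\Psi\}$ and $f\in[F]$, put $\varphi_f(\theta)=\varphi(2F|\theta|-f+1/2)$. These functions live on disjoint bins of measure $1/F$. Their Fourier coefficients are
$$\hat\varphi_f[m]=F^{-1}\hat\varphi\Big(\frac m{2F}\Big)\cos\frac{\pi m(f-1/2)}F,\tag{5}$$
where $\hat\varphi$ is the Fourier transform of $\varphi$.

For $\mathbf a\in\mathbb R^F$, let $\mathsf T_\varphi\mathbf a$ be the matrix $\big(\sum_fa_f\hat\varphi_f[t-t']\big)_{t,t'\in\mathcal T}$. With $\mathbf e_f$ the unit vectors,
$$\|\mathsf T_\varphi\mathbf e_f\|_{\rm F}\le\kappa,\qquad\|\mathsf T_\varphi\mathbf a\|_{\rm F}^2\le\kappa\|\mathbf a\|^2.\tag{6}$$
The first bound follows from (5). The second follows from Parseval's identity, since each lag occurs at most $N$ times.

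*Cancelling the well-measured lags.* As a vector in $f$, each cosine in (5) is a multiple of one vector of the orthonormal discrete cosine basis (DCT-II). The quadratic form $\|\mathsf T_\psi\mathbf a\|_{\rm F}^2$ is therefore diagonal in this basis. By (6) its trace is at most $F\kappa^2$, so at most $F/L$ of its eigenvalues exceed $L\kappa^2$.

Collect the corresponding basis vectors as the columns of a matrix $\mathbf V$, with rows $\mathbf v_f^T$. Their entries are at most $\sqrt{2/F}$ in magnitude, so
$$\|\mathbf v_f\|^2\le2/L,\qquad\sum_f\mathbf v_f\mathbf v_f^T=\mathbf I .$$

For symmetric $n\times n$ matrices $\mathbf A_f$ and independent random signs $\sigma_f$, we have [19, Thm. 4.1]
$$\mathrm P\Big\{\Big\|\sum_f\sigma_f\mathbf A_f\Big\|\ge x\Big\}\le2n\exp\Big(-\frac{x^2}{2\|\sum_f\mathbf A_f^2\|}\Big).$$
For $\mathbf A_f=\mathbf v_f\mathbf v_f^T$ and $x=1/2$, the right side is at most $2Fe^{-L/16}<1$. Choose signs for which the event fails, and let $\mathcal F$ be the larger sign class. Then $|\mathcal F|\ge F/2$ and
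$$\boldsymbol\Gamma:=\sum_{g\notin\mathcal F}\mathbf v_g\mathbf v_g^T\succeq\mathbf I/4 .$$

Define $\mathbf H:\mathbb R^{\mathcal F}\to\mathbb R^F$ by keeping the coordinates in $\mathcal F$ and setting
$$(\mathbf H\mathbf a)_g=-\mathbf v_g^T\boldsymbol\Gamma^{-1}\sum_{f\in\mathcal F}a_f\mathbf v_f,\qquad g\notin\mathcal F .$$
(If $\mathbf V$ has no columns, these coordinates are zero.) Then $\mathbf V^T\mathbf H=\mathbf 0$ and $\|\mathbf H\|^2\le5$. Hence
$$\|\mathsf T_\psi\mathbf H\mathbf a\|_{\rm F}^2\le5L\kappa^2\|\mathbf a\|^2.\tag{7}$$
Compared with (6), this gains a factor $\kappa$, at the price of $5L$. For $g\notin\mathcal F$ we also have
$$\sum_fH_{gf}^2\le32/L,\qquad|H_{gf}|\le8/L\le1/2.\tag{8}$$

*The random SDM.* We have $\sum_{f\in\mathcal F}\|\mathsf T_\psi\mathbf H\mathbf e_f\|_{\rm F}^2\le5F\kappa^2$. So at least $F/4$ bins in $\mathcal F$ satisfy $\|\mathsf T_\psi\mathbf H\mathbf e_f\|_{\rm F}^2\le20\kappa^2$. Choose $\lceil F/8\rceil$ of them as *carriers*.

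Give each carrier a parameter $\boldsymbol\omega_f\in\Omega$. Let $\mathbf y_0\in\mathbb R^{\mathcal F}$ collect their first coordinates, with zeros at the other bins of $\mathcal F$. Starting from $u\mathbf I$, add the following symmetric off-diagonal entries.

- In a carrier $f$, put $y_{f,0}\psi_f$ at $(0,1)$. If $s\ge1$, also put $z_f\psi_f$ at $(0,s+1)$ and $y_{f,l}\Psi_f$ at $(l,l+1)$ for $1\le l\le s$.
- In a bin $g\notin\mathcal F$, put $(\mathbf H\mathbf y_0)_g\psi_g$ at $(0,1)$.
- For each pair of nodes other than $(0,s+1)$, reserve $\lfloor F/(8(s+2)^2)\rfloor$ unused bins $f\in\mathcal F$, and put $\varepsilon\Psi_f$ at that pair.

Call the parameters *admissible* if $|(\mathbf H\mathbf y_0)_g|\le2\varepsilon$ for all $g\notin\mathcal F$. In that case $\|\mathbf S-u\mathbf I\|\le2\varepsilon$, so (1) holds. The SDM is real and even, so it defines a real process. Since $|S_{ij}'|\le CF$, Assumption II.2 holds for small $c_0$.

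The reserved bins make every pair other than $(0,s+1)$ an edge, of strength at least $c_U/(s+2)$. Here $c_U>0$ depends only on $U$.

In a carrier, the $(0,s+1)$ cofactor equals $\pm\psi_fG(\boldsymbol\omega_f)$, because $G$ is linear in $(y_0,z)$ and $\Psi=1$ wherever $\psi\neq0$. For $s\ge1$ this cofactor vanishes outside the carriers.

Now draw the carrier parameters independently. Under $\pi_0$, the edge $(0,s+1)$ is absent; for $s=0$ this holds because $\mathbf y_0=\mathbf 0$. Under $\pi_1$, admissible parameters satisfy
$$\int|K_{0,s+1}|^2d\theta\ge\frac{\int\psi^2}{FU^{2s+4}}\sum_fG(\boldsymbol\omega_f)^2 .$$
For large $F$, the law of large numbers makes the sum at least $(F/16)\mathrm E_{\pi_1}G^2$ with probability at least $0.99$. Apart from this exceptional event under $\pi_1$, all admissible parameters therefore give processes in $\mathcal M$, provided that (after decreasing $c_U$)
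$$\rho\le c_U\min\big\{(s+2)^{-1},\ U^{-s}(\mathrm E_{\pi_1}G^2)^{1/2}\big\}.\tag{9}$$

### C. Performance limits

**Proposition IV.2.** *Take a pair of order $J$. Assume (9), $p\ge s+2$, and that $q$ is sufficiently large. Suppose a method has error probability at most $1/3$ for every process in $\mathcal M$ whose edges lie among $s+2$ given nodes. Then*
$$N\ge c\begin{cases}q^{1-1/(2J)}(\log q)^{-1/(2J)}&\text{for a fixed pattern,}\\ q^{1-1/(2J-1)}&\text{for a random pattern independent of the data,}\\ q^{1-1/J}&\text{for adaptively chosen instants.}\end{cases}$$

*Proof.* We may assume that $\kappa$ is below a small constant, since otherwise $N\ge cq$. Put $\nu=\pi_1-\pi_0$, a signed measure of total variation norm at most $2$.

*Fixed patterns.* For $0\le\tau\le1$, draw the carrier parameters independently from $\pi_0+\tau\nu$. Write $\underline\omega$ for their collection. Let $\mathsf p_{\underline\omega}$ be the density of the samples if $\underline\omega$ is admissible, and zero otherwise. Put $\bar{\mathsf p}_\tau=\mathrm E_\tau\mathsf p_{\underline\omega}$.

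Call $\underline\omega$ *typical* if $|(\mathbf H\mathbf y_0)_g|\le\varepsilon$ for all $g\notin\mathcal F$. By (8) and Hoeffding's inequality, this fails with probability at most $2Fe^{-L/64}=1/(200F)$. Also by (8), a typical $\underline\omega$ stays admissible when one carrier parameter is changed.

The event that the method reports the edge $(0,s+1)$ has mass at most $1/3$ under $\bar{\mathsf p}_0$ and at least $0.98\cdot2/3$ under $\bar{\mathsf p}_1$. Hence
$$\|\bar{\mathsf p}_1-\bar{\mathsf p}_0\|_1\ge0.3.\tag{10}$$

Let $\underline\omega^{f\leftarrow\mathbf w}$ be $\underline\omega$ with its $f$-th parameter replaced by $\mathbf w$. Differentiating the product prior gives
$$\frac{d\bar{\mathsf p}_\tau}{d\tau}=\mathrm E_\tau\sum_f\int\mathsf p_{\underline\omega^{f\leftarrow\mathbf w}}\,d\nu(\mathbf w).\tag{11}$$
Atypical parameters contribute at most $2F/(200F)=0.01$ in $L^1$. For typical $\underline\omega$, we apply Lemma II.3 to the whole sum over $f$, taking as $\boldsymbol\Sigma$ the covariance at $\underline\omega$.

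The covariance is affine in the parameters. Replacing $\boldsymbol\omega_f$ by $\mathbf w$ changes it by $\sum_l(w_l-\omega_{f,l})\mathbf D_{f,l}$, where $l=0$ denotes the coordinate $y_0$. Each $\mathbf D_{f,l}$ has two nonzero blocks. They equal $\mathsf T_\psi\mathbf H\mathbf e_f$ if $l=0$, and $\mathsf T_\psi\mathbf e_f$ or $\mathsf T_\Psi\mathbf e_f$ otherwise. By (6), (7) and the choice of carriers,
$$\|\mathbf D_{f,l}\|_{\rm F}^2\le40\kappa^2,\qquad\Big\|\sum_fa_f\mathbf D_{f,l}\Big\|_{\rm F}^2\le b_l\|\mathbf a\|^2 .$$
Here we may take $b_l=10\kappa$ for every $l$, and alternatively $b_0=10L\kappa^2$.

The $k$-th tensor in Lemma II.3 is a sum of at most $(s+2)^k$ terms
$$\mathbf Z=\sum_fa_f\,\mathbf D_{f,l_1}\otimes\dots\otimes\mathbf D_{f,l_k},\qquad a_f=\int\prod_{n=1}^k(w_{l_n}-\omega_{f,l_n})\,d\nu(\mathbf w).$$
We have $|a_f|\le2(2\varepsilon)^k$. Choose any position $n$ and replace the factor $\mathbf D_{f,l_n}$ by $\mathbf e_f$. The summands become orthogonal, and $\mathbf Z$ is recovered by applying a linear map of squared norm at most $b_{l_n}$ at that position. Thus
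$$\|\mathbf Z\|_{\rm F}^2\le b_{l_n}\,F\,C^k\kappa^{2k-2}.\tag{12}$$

By condition 3, the $a_f$ vanish for $k<J$. They also vanish for $k=J$ unless some $l_n=0$. So we may use $b_0=10L\kappa^2$ at order $J$, and $10\kappa$ at higher orders. The series in Lemma II.3 is then at most
$$CLF\kappa^{2J}+F\sum_{k>J}C^k\kappa^{2k-1}\le CLF\kappa^{2J}.$$
Integrating (11) over $\tau$ and comparing with (10) gives $LF\kappa^{2J}\ge c$. This is the first bound.

*Random patterns.* Take $\mathcal F=[F]$ and $\mathbf H=\mathbf I$, with a fixed choice of carriers and reserved bins. All parameters are now admissible, and the priors do not depend on the pattern. Using $b_l=10\kappa$ in (12), the two mixtures are within $C(F\kappa^{2J-1})^{1/2}$ in $L^1$ for every pattern. Averaging over the pattern gives the second bound.

*Adaptive sampling.* Keep these last priors. The density of the observations is the Gaussian density at the selected instants, times a factor that does not depend on the process. It therefore suffices to prove a pointwise inequality valid for every pattern.

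Fix a carrier $f$ and all other parameters, and write the covariance as $\boldsymbol\Sigma+\mathbf D(\boldsymbol\omega_f)$ with $\mathbf D$ linear. Let $\boldsymbol\Xi$ be the covariance of the samples under the SDM $2\varepsilon\Psi_f\mathbf I$. Then
$$-\boldsymbol\Xi\preceq\mathbf D\preceq\boldsymbol\Xi,\qquad\operatorname{tr}\boldsymbol\Xi\le2\varepsilon(s+2)\kappa=:\frac1{4R}.$$
A tilde will denote multiplication by $\boldsymbol\Sigma^{-1/2}$ on both sides. We can write $\tilde{\mathbf D}=\tilde{\boldsymbol\Xi}^{1/2}\mathbf A\tilde{\boldsymbol\Xi}^{1/2}$ with $\|\mathbf A\|\le1$. Hence $\tilde{\mathbf D}^2\preceq\tilde{\boldsymbol\Xi}/(4R)$, and $\tilde{\mathbf D}$ has nuclear norm at most $1/(4R)$. For complex $|\zeta|\le R$,
$$\operatorname{Re}(\mathbf I+\zeta\tilde{\mathbf D})^{-1}\succeq\mathbf I-R\tilde{\boldsymbol\Xi}-2R^2\tilde{\mathbf D}^2\succeq\mathbf I-\tfrac32R\tilde{\boldsymbol\Xi}\succeq(\mathbf I+3R\tilde{\boldsymbol\Xi})^{-1}.$$
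Moreover $|\det(\mathbf I+\zeta\tilde{\mathbf D})|^{-1/2}\le e^{1/4}$ and $\det(\mathbf I+3R\tilde{\boldsymbol\Xi})^{1/2}\le e^{3/8}$. The analytic continuation of the density therefore satisfies
$$|\mathsf p_{\boldsymbol\Sigma+\zeta\mathbf D}|\le2\,\mathsf p_{\boldsymbol\Sigma+3R\boldsymbol\Xi}.$$
Its $k$-th Taylor coefficient in $\zeta$ is a polynomial of degree $k$ in $\boldsymbol\omega_f$, which $\nu$ annihilates for $k<J$. Since $R\ge2$, Cauchy's estimate yields
$$\Big|\int\mathsf p_{\boldsymbol\Sigma+\mathbf D(\mathbf w)}\,d\nu(\mathbf w)\Big|\le8R^{-J}\,\mathsf p_{\boldsymbol\Sigma+3R\boldsymbol\Xi}.$$
The density on the right belongs to one stationary process, which does not depend on the pattern. It thus has total mass one under any adaptive strategy. Changing the carriers from $\pi_0$ to $\pi_1$ one at a time, we obtain $0.3\le8FR^{-J}\le CF\kappa^J$. This is the third bound. ∎

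The same bins show that the SDM itself is out of reach. Let $S_{01}=\sum_f\pm\varepsilon\psi_f$ with independent signs, and let the diagonal be $u$. By (6) and Lemma II.3, flipping one sign changes the law of the samples by $O(\kappa)$ in $L^1$. If $N=o(q)$, no sign can be guessed with probability above $1/2+o(1)$. Every estimator of $S_{01}$ then has integrated squared risk bounded away from zero, whatever the pattern.

*The main result.* Every graph on $s+2$ nodes has separators of size at most $s$ and degree at most $s+1$. Combining the two directions gives the following.

**Theorem IV.3.** *Fix $U>1$. Each statement below holds for all sufficiently large $q$, with constants $c,C$ independent of $p$ and $q$.*

*(a) Let $s\ge0$, $p\ge s+2$ and $\rho\le\rho_0(s,U)$. With $\gamma=1/(4s+4)$,*
$$c\,q^{1-\gamma}(\log q)^{-\gamma}\le N^*(\mathcal M^{\rm sep}_s)\le C\,q^{1-\gamma}\log p .$$

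*(b) Let $d\ge1$, $p\ge d+1$ and $\rho\le\rho_0(d-1,U)$. If $U<3$, the same bounds hold for $\mathcal M^{\rm deg}_d$ with $\gamma=1/(4d)$. If $U\ge3$, this lower bound remains valid, and the upper bound holds with $\gamma=1/(4d+4)$.*

*(c) There are $a,A,\rho_1>0$, depending only on $U$, such that for $\rho\le\rho_1$ and $p\ge\log(1/\rho)$,*
$$c\,q^{1-A/\log(1/\rho)}\le N^*(\mathcal M)\le C\,q^{1-a/\log(1/\rho)}\log p .$$

*For adaptive sampling, the lower bound in (c) holds unchanged, and those in (a) and (b) hold in the form $cq^{1-2\gamma}$.*

*Proof.* The upper bounds follow from Proposition III.2.

For the lower bounds in (a) and (b), apply Proposition IV.2 to the pair of order $2s+2$, with $s=d-1$ in (b). Take $\rho_0$ to be the right side of (9).

For (c), use the pair of order $s+2$. The right side of (9) is then at least $e^{-C_Us}$ for all $s\ge1$, with some $C_U\ge2$. Take $s=\lfloor\log(1/\rho)/C_U\rfloor$. For small $\rho$ this satisfies $1\le s\le p-2$, and the adaptive bound gives $N\ge cq^{1-1/(s+2)}$. ∎

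The exact exponents in (a) and (b) concern fixed patterns. For random or adaptive sampling, we determine the distance of the exponent from one only within a factor of two. The exact exponent for degree $d$ and $U\ge3$ also remains open. We have not optimized the logarithmic factors or the dependence of $C$ on $\rho$. Finally, the lower bounds refer to the width in Assumption II.2. The hard processes have ACFs that decay faster than any power of $|m|/q$, but their ACF moment in the sense of [2] may exceed $q$.
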